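# Calibrated and Efficient Bayesian Quantile Regression from an Asymmetric Laplace Model with a Gamma Process Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymmetric Laplace distribution (ALD) gives a consistent posterior in quantile regression even when it is misspecified. Its credible intervals, however, have the wrong coverage, and their center is inefficient. We show that both defects disappear when the usual gamma prior on the reciprocal scale is replaced by a gamma process on the response axis, one for each group of nearby design points. The marginal likelihood has a closed form, involves no bandwidth in the response, and is a regression analogue of Jeffreys' substitution likelihood. We prove a Bernstein–von Mises theorem for it, with non-random covariates and independent errors whose laws may all differ. Unadjusted credible intervals have asymptotically exact coverage and are asymptotically no longer than sandwich-corrected ALD intervals. Under random sampling the posterior attains the semiparametric efficiency bound, with no smoothness of the error law in the covariates. With a normal prior on the coefficients, no moments are needed. The number of groups may grow like any power of $n$ below $1/2$, and this exponent is sharp.

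**Keywords:** Asymmetric Laplace distribution, Bernstein–von Mises theorem, Gamma process, Misspecified models, Semiparametric efficiency

## 1 Introduction

Linear quantile regression (Koenker and Bassett 1978) takes the $\tau$th quantile of a response $Y_i$ to be $X_i^T\beta$, with $\beta\in\mathbb R^p$. It estimates $\beta$ by minimizing $\sum_i\rho_\tau(Y_i-X_i^T\beta)$, where $\rho_\tau(u)=u(\tau-1\{u\le0\})$. The standard Bayesian version (Yu and Moyeed 2001) uses the ALD density

$$\frac{\kappa}{\sigma}\exp\{-\rho_\tau(y-\mu)/\sigma\},\qquad \kappa=\tau(1-\tau),\tag{1}$$

with $\mu=X_i^T\beta$. Sriram, Ramamoorthi and Ghosh (2013) proved that the resulting posterior is consistent for non-random covariates and independent, non-identically distributed (i.n.i.d.) responses. Sriram and Ramamoorthi (2018) obtained the $\sqrt n$ rate.

These results do not justify credible intervals. Let $f_i(0)$ be the true density of $Y_i$ at its quantile, and let $H=\sum f_i(0)X_iX_i^T$. The posterior covariance is approximately $\sigma H^{-1}$, while the sampling covariance of the posterior center is approximately $\kappa H^{-1}(\sum X_iX_i^T)H^{-1}$. A prior on $\sigma$ does not reconcile them, since $\sigma$ is then drawn to the average check loss (Sriram et al. 2013, section 6). A scale that would give both correct coverage and efficiency is $\kappa/f_i(0)$. We construct a probability model in which Bayes' rule finds this scale, averaged over nearby design points, and which keeps the robustness of the ALD.

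Let $\Lambda$ be a locally finite measure on $\mathbb R$ that gives infinite mass to both half-lines. Define the law $ALD(\mu,\Lambda)$ by

$$P(Y>y)=(1-\tau)e^{-\tau\Lambda(\mu,y]}\ \ (y\ge\mu),\qquad P(Y<y)=\tau e^{-(1-\tau)\Lambda[y,\mu)}\ \ (y\le\mu).\tag{2}$$

It has $\tau$th quantile $\mu$, and $\Lambda(dt)=dt/\sigma$ gives (1). Split $\{1,\dots,n\}$ into groups $A$ of observations with similar covariates, and fix $a,b>0$. Give the groups independent gamma processes $\Lambda_A$: masses of disjoint intervals are independent, and $\Lambda_A(I)$ is gamma with shape $a|I|$ and rate $b$. Independently, give $\beta$ a prior density $\pi$. The specified model is that the $Y_i$ are conditionally independent, with $Y_i\sim ALD(X_i^T\beta,\Lambda_A)$ for $i\in A$.

The gamma processes can be integrated out. Put

$$k(t;y,\mu)=\tau1\{\mu\le t<y\}+(1-\tau)1\{y<t<\mu\},\qquad R_A(t;\beta)=\sum_{i\in A}k(t;Y_i,X_i^T\beta).$$

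For $j\in A$ let $R_j(\beta)=R_A(Y_j;\beta)$. Let $e_j(\beta)=\tau$ if $Y_j\ge X_j^T\beta$, and $e_j(\beta)=1-\tau$ otherwise. By lemma 1, the marginal likelihood of distinct responses is proportional to

$$\mathcal L_n(\beta)=e^{-\Gamma(\beta)}\prod_{j=1}^n\frac1{b+R_j(\beta)}\,\chi\!\left(\frac{e_j(\beta)}{b+R_j(\beta)}\right),\tag{3}$$

where

$$\chi(x)=\frac{\log(1+x)}x,\qquad\Gamma(\beta)=a\sum_A\int\log\{1+R_A(t;\beta)/b\}\,dt .$$

Each $R_A$ is a step function of $t$, so (3) can be evaluated by sorting. We study the posterior $\Pi_n$ with density proportional to $\pi\mathcal L_n$.

The idea behind our results is as follows. For every $t$, the expectation of $R_A(t;\beta)$ is smallest at the true $\beta$, which gives robustness. Near the quantile, a group of size $N$ has $R_A\approx\kappa N$, and it has about $N\bar f$ responses per unit length, where $\bar f$ is the group average of the $f_i(0)$. So $\log\mathcal L_n$ behaves locally like an ALD log-likelihood with scale $\kappa/\bar f$. The main work is to prove this although $\mathcal L_n$ is discontinuous and the number of infinite-dimensional nuisance parameters grows with $n$.

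Earlier routes to valid intervals fall into three classes.

- Sriram (2015) and Yang, Wang and He (2016) correct the ALD posterior afterwards by a sandwich formula, in the spirit of Chernozhukov and Hong (2003). Syring and Martin (2019) tune $\sigma$ by the bootstrap. Li and He (2021) gain efficiency by supplying the weights $f_i(0)$ from outside the model.
- Bayesian empirical likelihood (Yang and He 2012) and the Bayesian bootstrap (Chamberlain and Imbens 2003) are calibrated under random sampling. For a single quantile they have the variance of the unweighted estimator.
- Richer error distributions can be used, as in Kottas and Krnjajić (2009). Under misspecification, however, even a scale mixture of ALDs can lose both the target and the coverage (Han, Kobayashi and Sugasawa 2026).

We know of no earlier probability model whose unadjusted posterior is shown to be calibrated under i.n.i.d. misspecification and also efficient.

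Several of our ingredients are known. For smooth $\Lambda$, (2) is a tick-exponential family of Komunjer (2005), and Komunjer and Vuong (2010) use a related criterion for efficient frequentist estimation. Integrating out a gamma process to reach a Cox-type likelihood is due to Kalbfleisch (1978). With one group, no covariates and $K$ responses below $\beta$,

$$\prod_j\frac1{b+R_j(\beta)}\propto\frac{\tau^K(1-\tau)^{n-K}}{\prod_{l=0}^{K-1}\{l+b/(1-\tau)\}\ \prod_{l=0}^{n-K-1}(l+b/\tau)}.$$

Apart from the shifts in the factorials, this is the substitution likelihood of Jeffreys (1961), studied by Lavine (1995). Hjort and Petrone (2007) treat the one-sample problem with Dirichlet priors. The closest analogue of our theorem in mean regression is due to Norets (2015), for a normal likelihood with a flexible variance function.

Section 2 states the assumptions and main results, and section 3 gives examples. The proofs are in section 4. Section 5 shows that the bound on the number of groups is sharp, and section 6 concludes.

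## 2 Assumptions and Main Results

The true model is $Y_i=X_i^T\beta_0+Z_i$, with non-random $X_i$, fixed $p$ and independent $Z_i$. Except in lemma 1, $P$ and $E$ refer from now on to the true law. The first assumption offers a choice between a light-tailed prior and a first moment.

**Assumption 1.** The density $\pi$ is bounded, and it is continuous and positive at $\beta_0$. In addition, one of the following holds.

(a) $\pi(\beta)\le Ce^{-c|\beta|^2}$ for some $C,c>0$.

(b) $\lim_{x\to\infty}\limsup_n n^{-1}\sum_{i\le n}E(|Z_i|-x)^+=0$. In this case $\pi$ may be improper.

The next assumption concerns the design.

**Assumption 2.** $|X_i|\le M$ for all $i$, and the smallest eigenvalue of $n^{-1}\sum_{i\le n}X_iX_i^T$ has a positive lower limit.

Normal limits for quantiles require some regularity at the quantile (Knight 1998). Elsewhere we exclude only atoms.

**Assumption 3.** The distribution function $F_i$ of $Z_i$ is continuous, and $F_i(0)=\tau$. On a fixed neighborhood of zero, $F_i$ has a density $f_i$. We have $0<\inf_if_i(0)\le\sup_if_i(0)<\infty$, and

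$$\omega(t):=\sup_i\sup_{|z|\le t}|f_i(z)-f_i(0)|\to0\quad\text{as }t\downarrow0.$$

The last assumption is under the statistician's control. The partition into groups may depend on $n$ and on the design, but not on the responses. The diameter of a group $A$ is $\max_{i,j\in A}|X_i-X_j|$.

**Assumption 4.**

(i) The number of groups is $J=O(n^{1/2-\epsilon})$ for some $\epsilon\in(0,1/2)$.

(ii) For each $\delta>0$ there is an $i_\delta$ such that, for all $n$, every group containing an index larger than $i_\delta$ has diameter at most $\delta$.

Part (ii) holds whenever the largest diameter tends to zero. For example, one can group by cubes of side $n^{-1/(3p)}$. If the design has finitely many distinct points, one can group equal points.

Let $\bar f_i$ be the average of $f_j(0)$ over the group containing $i$, and define

$$S_n=\frac1\kappa\sum_{i=1}^n\bar f_iX_i(\tau-1\{Z_i\le0\}),\qquad I_n=\frac1\kappa\sum_{i=1}^n\bar f_i^{\,2}X_iX_i^T,\qquad\hat\beta_n=\beta_0+I_n^{-1}S_n .$$

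Note that $I_n=\operatorname{Var}S_n$.

**Theorem 1.** *Under assumptions 1–4,*

$$\big\|\Pi_n-N(\hat\beta_n,I_n^{-1})\big\|_{TV}\to0\quad\text{in probability},\tag{4}$$

*and $I_n^{1/2}(\hat\beta_n-\beta_0)$ converges in law to a standard normal vector. For every $x\ne0$ and $\alpha\in(0,1)$, the equal-tailed $1-\alpha$ credible interval for $x^T\beta$ contains $x^T\beta_0$ with probability tending to $1-\alpha$.*

The second theorem shows that calibration costs nothing in length. For a positive continuous function $\phi$ on $\mathbb R^p$, put

$$H_\phi=\sum_i\phi(X_i)f_i(0)X_iX_i^T,\qquad\Sigma_\phi=\kappa H_\phi^{-1}\Big(\sum_i\phi(X_i)^2X_iX_i^T\Big)H_\phi^{-1}.$$

This is the asymptotic covariance of quantile regression with weights $\phi(X_i)$. The sandwich-corrected ALD posterior corresponds to $\phi=1$.

**Theorem 2.** *Let assumptions 1–4 hold.*

*(a) For every such $\phi$, $I_n^{-1}\preceq(1+o(1))\Sigma_\phi$.*

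*(b) If $f_i(0)$ is a continuous function of $X_i$, then $I_n=\kappa^{-1}\sum_if_i(0)^2X_iX_i^T+o(n)$.*

*(c) Suppose that the pairs $(X_i,Y_i)$ are i.i.d. and that the assumptions hold conditionally on almost every covariate sequence, with $f_i=f(\cdot\mid X_i)$. Then, almost surely,*

$$I_n/n\to\kappa^{-1}E\{f(0\mid X)^2XX^T\}.$$

*This is the semiparametric information bound of Newey and Powell (1990). The function $x\mapsto f(0\mid x)$ need only be measurable.*

**Remark 1.** The prior need not change with $n$. Assign to index $i$ the level $l=\lfloor(\log_2i)/(3p)\rfloor$. Group the indices of level $l$ according to the dyadic cube of side $2^{-l}$ that contains $X_i$. This defines one Bayesian model for the whole sequence. It satisfies assumption 4 for every bounded design, with $J=O(n^{1/3})$.

**Remark 2.** The proof also applies, with terms omitted, to the partial likelihood $\prod_j\{b+R_j(\beta)\}^{-1}$. In that case conditions (a) and (b) of assumption 1 are replaced by propriety of $\pi$.

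## 3 Applications

Throughout this section the prior is normal, the errors have no atoms, and assumptions 2 and 4 hold.

### 3.1 Location Models

Let the $Z_i$ be i.i.d. with $\tau$th quantile zero and a density $f$ that is positive and continuous at zero. Cauchy errors are allowed. Then $I_n^{-1}=\kappa f(0)^{-2}(\sum X_iX_i^T)^{-1}$, whatever $a$ and $b$ are.

For comparison, take the ALD at the scale $\sigma_0=E\rho_\tau(Z_1)$ selected by a prior on $\sigma$. Its ratio of posterior variance to sampling variance tends to $\sigma_0f(0)/\kappa$. For normal errors, its nominal 95% intervals therefore have limiting coverage of about 88%, 85% and 65% at $\tau=0.5$, $0.75$ and $0.95$.

### 3.2 Scale Models

Let $Z_i=l(X_i)Z_i'$, with $l$ positive and continuous and $Z_i'$ as in section 3.1. Then $f_i(0)=f(0)/l(X_i)$. By theorem 2(b), the posterior has the precision of optimally weighted quantile regression with $l$ known. The gain can be arbitrarily large. For instance, when $p=1$ and $X_i=\pm1$, the sandwich variance exceeds $I_n^{-1}$ asymptotically by the factor $n\sum f_i(0)^2/\{\sum f_i(0)\}^2$.

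### 3.3 Unrecorded Heterogeneity

Suppose each $Z_i$ follows one of finitely many laws of the kind in section 3.1, assigned in an arbitrary and unknown pattern. Responses with equal covariates can then have different laws, so every model for the law of $Y$ given $X$ is misspecified. Averages over $i$ need not converge either. Assumption 3 still holds, and the credible intervals have asymptotically exact coverage.

## 4 Details of the Proof of the Main Results

We first derive the likelihood.

**Lemma 1.** *In the specified model, the law of $(Y_1,\dots,Y_n)$ given $\beta$, restricted to vectors with distinct coordinates, has Lebesgue density $(a\kappa)^n\mathcal L_n(\beta)$.*

*Proof.* The groups are independent, so consider one. The atoms $(t,u)$ of $\Lambda$, with location $t$ and mass $u$, form a Poisson process of intensity $au^{-1}e^{-bu}\,dt\,du$. By (2), the conditional probability that the $Y_j$ fall on given distinct atoms $(y_j,u_j)$ is

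$$\exp\Big\{-\int R_A\,d\Lambda\Big\}\prod_j(1-e_j)(1-e^{-e_ju_j}).$$

By the multivariate Mecke equation (Last and Penrose 2017, Theorem 4.4), an expected sum over distinct atoms is computed by adding those atoms to $\Lambda$ and integrating them against the intensity. The density is therefore

$$E\exp\Big\{-\int R_A\,d\Lambda\Big\}\prod_ja(1-e_j)\int_0^\infty(1-e^{-e_ju})e^{-(b+R_j)u}\frac{du}u .$$

The expectation is $\exp\{-a\int\log(1+R_A/b)\,dt\}$. The last integral is $\log\{1+e_j/(b+R_j)\}$, and $e_j(1-e_j)=\kappa$. □

We now fix notation. Write $\theta=\beta-\beta_0$, and regard functions of $\beta$ other than $\pi$ as functions of $\theta$. Put

$$q_i=X_i^T\beta_0,\quad\mu_i=q_i+X_i^T\theta,\quad G_i(t)=F_i(t-q_i),\quad g_i(t)=f_i(t-q_i),$$

$$\ell(\theta)=\log\frac{\mathcal L_n(\theta)}{\mathcal L_n(0)},\quad L=\log n,\quad h=\max(|\theta|,n^{-1/2}),\quad U=\sqrt n\,h .$$

The constants $c,C>0$ do not depend on $n$, $\theta$ or the group, and $n$ is taken large. An event is *overwhelming* if its complement has probability $O(n^{-K})$ for every $K$, uniformly in any parameters on which it depends.

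Choose $\Delta>0$ so that $c\le f_i\le C$ and $\tau/2\le F_i\le(1+\tau)/2$ on $[-2\Delta,2\Delta]$, and let $\eta_0=\Delta/(2M)$. The size of the group under discussion is $N$. A group is *large* if $N>N_0:=n^{\epsilon/4}$, and *small* otherwise. The small groups together contain at most $JN_0=O(n^{1/2-3\epsilon/4})$ observations.

A group is *narrow* if its $q_i$ differ by at most $\Delta$. By assumption 4, the groups that are not narrow lie in a fixed set $\{1,\dots,i_0\}$. Also, the diameters of the large groups tend to zero uniformly, so these groups are narrow. For a narrow group let $B_A=[\min_Aq_i-\Delta,\ \max_Aq_i+\Delta]$. Since $Ek(t;Y_i,q_i)$ equals $\tau\{1-G_i(t)\}$ for $t\ge q_i$ and $(1-\tau)G_i(t)$ for $t<q_i$, we have for $i\in A$ and $t\in B_A$

$$c\le g_i(t)\le C,\qquad Ek(t;Y_i,q_i)\ge\kappa/2,\qquad|Ek(t;Y_i,q_i)-\kappa|\le C|t-q_i|.\tag{5}$$

Let $s_i(t)=1\{t<\mu_i\}-1\{t<q_i\}$. For $t\ne Y_i$,

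$$k(t;Y_i,\mu_i)-k(t;Y_i,q_i)=s_i(t)(1\{Y_i<t\}-\tau).\tag{6}$$

The right side has mean $s_i(t)\{G_i(t)-\tau\}\ge0$. This is a pointwise form of lemma 2 of Sriram et al. (2013).

For $j\in A$, with sums over $i\in A$, define

$$\bar R_j(t)=b+\sum_{i\ne j}Ek(t;Y_i,q_i),\qquad R_j^\circ=b+R_j(0)-\bar R_j(Y_j),\qquad m_j=\sum_i|s_i(Y_j)|,$$

$$\bar D_j(t)=\sum_{i\ne j}s_i(t)\{G_i(t)-\tau\},\qquad D_j^\circ=\sum_{i\ne j}s_i(Y_j)\big(1\{Y_i<Y_j\}-G_i(Y_j)\big).$$

The responses are almost surely distinct, so

$$D_j:=R_j(\theta)-R_j(0)=D_j^\circ+\bar D_j(Y_j),\qquad|D_j|\le m_j\le N.$$

In a narrow group, for $|\theta|\le\eta_0$, the functions $s_i$ vanish outside $B_A$. Moreover, for $i,j\in A$ and $r\le\eta_0$,

$$0\le\bar D_j(Y_j)\le C|\theta|m_j,\qquad E\sup_{|\theta|\le r}|s_i(Y_j)|\le P(|Y_j-q_i|\le Mr)\le Cr.\tag{7}$$

The next lemma controls the fluctuations of these quantities.

**Lemma 2.** *The event $\mathcal E$ on which the following hold for all groups is overwhelming.*

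*(a) $\sup_t|\sum_{i\in S}(1\{Y_i\le t\}-G_i(t))|\le L\sqrt N$ for every set $S$ of the form $\{i\in A:X_i^T\beta>y\}$ or $\{i\in A:X_i^T\beta\le y\}$, including $S=A$.*

*(b) $|D_j^\circ|\le L\sqrt{m_j}$ for all $j$ and all $\theta\in\mathbb R^p$.*

*On $\mathcal E$, every large group satisfies*

$$|R_j^\circ|\le2L\sqrt N,\qquad R_A(t;\theta)\ge cN\quad(t\in B_A,\ \theta\in\mathbb R^p).\tag{8}$$

*Proof.* A group has $O(n^{p+1})$ sets $S$ of the stated form. For each one, apply Hoeffding's inequality at points where $\sum_SG_i$ takes the values $1,\dots,|S|-1$, and use monotonicity in between. A union bound gives (a).

Given $Y_j$, the vector $(s_i(Y_j))_i$ takes $O(n^p)$ values as $\theta$ varies. For each value, $D_j^\circ$ is a sum of at most $m_j$ independent centered terms bounded by one. Hoeffding's inequality and a union bound give (b).

By (a), $|R_A(t;\theta)-ER_A(t;\theta)|\le L\sqrt N$ for all $t$ and $\theta$. By (5) and (6), $ER_A(t;\theta)\ge\kappa N/2$ on $B_A$. This proves (8). □

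We also need two standard maximal inequalities.

**Lemma 3.** *(a) Suppose a random function $\Xi$ satisfies $E\sup_{|\theta|\le r}|\Xi|\le Kr$ for all $r\le\eta$. Then $E\sup_{|\theta|\le\eta}|\Xi|/U^{3/2}\le CK/\sqrt n$.*

*(b) Let $\psi_i$ be independent random functions on $\{|\theta|\le\eta\}$, with $\psi_i(0)=0$ and non-random Lipschitz constants $l_i$. Then $\Xi=\sum(\psi_i-E\psi_i)$ satisfies the hypothesis of (a) with $K=C(\sum l_i^2)^{1/2}$.*

*Proof.* In (a), the set where $U=1$ contributes at most $K/\sqrt n$. The shell $2^{l-1}<U\le2^l$ contributes at most $K2^ln^{-1/2}2^{-3(l-1)/2}$. Sum over $l\ge1$.

In (b), Hoeffding's inequality shows that $\Xi$ is sub-Gaussian for the metric $(\sum l_i^2)^{1/2}|\theta-\theta'|$. Apply Dudley's entropy bound (van der Vaart and Wellner 1996, Corollary 2.2.8) to a ball in $\mathbb R^p$. □

Call a sequence of random functions $\Xi$ *negligible* if, for every $\zeta>0$,

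$$\lim_{\eta\downarrow0}\limsup_nP\Big(\sup_{|\theta|\le\eta}|\Xi(\theta)|/U^2>\zeta\Big)=0 .$$

We compare $-\ell$ with three functions in turn, on $|\theta|\le\eta_0$. Put $v_i=\bar f_i/\kappa$. Put $w_i(t)=\sum_{j\in A,\,j\ne i}g_j(t)/\bar R_j(t)$ if $i$ lies in a large group $A$, and $w_i=0$ otherwise. Define

$$T(\theta)=\sum_{A\text{ large}}\sum_{j\in A}\left\{\frac{D_j}{\bar R_j(Y_j)}-\frac{D_j^\circ R_j^\circ}{\bar R_j(Y_j)^2}\right\},$$

$$Q(\theta)=\sum_i\int_{q_i}^{\mu_i}(1\{Y_i<t\}-\tau)\,w_i(t)\,dt,\qquad V(\theta)=\sum_iv_i\int_{q_i}^{\mu_i}(1\{Y_i<t\}-\tau)\,dt .$$

The last of these is the weighted check loss $\sum v_i\{\rho_\tau(Z_i-X_i^T\theta)-\rho_\tau(Z_i)\}$.

**Lemma 4.** *$\ell+T$ is negligible.*

*Proof.* Work on $\mathcal E$, and let $j$ lie in a large group. If $m_j=0$, the $j$th factor of (3) is the same at $\theta$ and at $0$, and the $j$th term of $T$ vanishes. Otherwise $Y_j\in B_A$, so $b+R_j(\theta)$, $b+R_j(0)$ and $\bar R_j=\bar R_j(Y_j)$ all lie in $[cN,CN]$. Taylor expansion gives

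$$\left|\log\frac{b+R_j(\theta)}{b+R_j(0)}-\frac{D_j}{\bar R_j}+\frac{D_j^\circ R_j^\circ}{\bar R_j^2}\right|\le C\left\{\frac{D_j^2}{N^2}+\frac{|D_j|(R_j^\circ)^2}{N^3}+\frac{\bar D_j(Y_j)|R_j^\circ|}{N^2}\right\}.$$

By lemma 2, (7) and $2L|\theta|N^{-3/2}\le L^2N^{-2}+|\theta|^2N^{-1}$, the right side is at most $C(L^2m_j/N^2+|\theta|^2m_j/N)$.

The function $\log\chi$ is Lipschitz on $[0,1/b]$, and $e_j$ changes only if $s_j(Y_j)\ne0$. Hence the logarithm of the $j$th $\chi$-factor changes by at most $C\{|s_j(Y_j)|/N+m_j/N^2\}$. Also, $\int|R_A(t;\theta)-R_A(t;0)|\,dt\le NM|\theta|$. By (8), each large group therefore changes $\Gamma$ by at most $C|\theta|$.

In a small group we bound all denominators below by $b$. The whole contribution of the group to $\ell$ is then at most $C(\sum_jm_j+N|\theta|)$ in absolute value.

Since $L\le N_0$, these bounds give

$$|\ell+T|\le C\big(N_0^2\,\Xi_1+|\theta|^2\,\Xi_2+\Xi_3+JN_0|\theta|\big),$$

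where

$$\Xi_1=\sum_{A\text{ narrow}}\sum_{j\in A}\Big(\frac{m_j}{N^2}+\frac{|s_j(Y_j)|}N\Big),\qquad\Xi_2=\sum_{A\text{ large}}\sum_{j\in A}\frac{m_j}N,\qquad\Xi_3=\sum_{i,j\le i_0}|s_i(Y_j)| .$$

Each of the four terms is negligible.

- By (7) and lemma 3(a), $\sup\Xi_1/U^2=O_P(J/\sqrt n)=O_P(n^{-\epsilon})$, while $N_0^2=n^{\epsilon/2}$.
- We have $|\theta|^2\Xi_2/U^2\le\Xi_2/n$, and $E\sup_{|\theta|\le\eta}\Xi_2/n\le C\eta$ by (7).
- As there are no atoms, $\Xi_3$ vanishes on $|\theta|\le n^{-1/4}$ with probability tending to one. Outside that ball, $\Xi_3/U^2\le i_0^2/\sqrt n$.
- Finally, $JN_0|\theta|\le Cn^{-3\epsilon/4}U$. □

The next lemma is the main step. It uses cancellation both within and between groups.

**Lemma 5.** *$T-Q$ is negligible.*

*Proof.* First fix $\theta$ with $|\theta|\le\eta_0$. Put

$$u_{ij}(y,t)=s_i(t)(1\{y<t\}-G_i(t))/\bar R_j(t),\qquad\tilde u_{ij}=u_{ij}(Y_i,Y_j)-\int u_{ij}(Y_i,t)g_j(t)\,dt .$$

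With all sums restricted to large groups, $T-Q=T_1+\sum_A(T_{2A}-T_{3A})$, where

$$T_1=\sum_j\Big\{\frac{\bar D_j(Y_j)}{\bar R_j(Y_j)}-E\frac{\bar D_j(Y_j)}{\bar R_j(Y_j)}\Big\},\qquad T_{2A}=\sum_{i,j\in A,\ i\ne j}\tilde u_{ij},\qquad T_{3A}=\sum_{j\in A}\frac{D_j^\circ R_j^\circ}{\bar R_j(Y_j)^2}.$$

By (7), the summands of $T_1$ are bounded by $Ch$ and have variance at most $Ch^3$. They are independent, so Bernstein's inequality gives, with overwhelming probability,

$$|T_1|\le C(L\sqrt{nh^3}+L^2h)\le CL^2n^{-1/4}U^2 .$$

For the other terms we use the inequalities of Rosenthal (1970) for independent variables $\xi_j$:

$$E\Big|\sum\xi_j\Big|^d\le C_d\Big\{\Big(\sum E\xi_j^2\Big)^{d/2}+\sum E|\xi_j|^d\Big\}\quad(E\xi_j=0,\ d\ge2),$$

$$E\Big(\sum\xi_j\Big)^d\le C_d\Big\{\Big(\sum E\xi_j\Big)^d+\sum E\xi_j^d\Big\}\quad(\xi_j\ge0,\ d\ge1).$$

Let $\Omega_A=\sum_{j\in A}m_j/N^2$. This is a sum of independent variables in $[0,1/N]$, and $E\Omega_A\le Ch$. So for $d\ge2$,

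$$E\Omega_A^{d/2}\le C_d\big(h^{d/2}+hN_0^{1-d/2}\big).\tag{9}$$

We claim that

$$E|T_{2A}|^d+E|T_{3A}|^d\le C_dL^{2d}\big(h^{d/2}+hN_0^{1-d/2}\big).\tag{10}$$

All the variables involved are bounded by $Cn$, and $h\ge n^{-1/2}$. Complements of overwhelming events can therefore be ignored in proving (10).

On $\mathcal E$, the Cauchy–Schwarz inequality gives

$$|T_{3A}|\le CL^2N^{-3/2}\sum_j\sqrt{m_j}\le CL^2\Omega_A^{1/2},$$

so (9) gives the bound for $T_{3A}$.

Next, $T_{2A}$ is four times the average, over all subsets $S\subset A$, of $\sum_{i\in S,\,j\in A\setminus S}\tilde u_{ij}$. By Jensen's inequality it suffices to treat one subset $S$. Given $(Y_i)_{i\in S}$, this sum is the centered sum of the independent variables $W_j=\sum_{i\in S}u_{ij}(Y_i,Y_j)$, $j\in A\setminus S$. By symmetrization and Khinchine's inequality, its $d$th absolute moment is at most $C_dE(\sum W_j^2)^{d/2}$. Hoeffding's inequality given $Y_j$ shows that $|W_j|\le CL\sqrt{m_j}/N$ for all $j$ with overwhelming probability. On that event $\sum W_j^2\le CL^2\Omega_A$, and (10) follows from (9).

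We have $ET_{2A}=0$. Given $Y_j$, the variables $D_j^\circ$ and $R_j^\circ$ are centered sums over the same independent observations. So $|E(D_j^\circ R_j^\circ\mid Y_j)|\le m_j$, and $|ET_{3A}|\le Ch$. The means thus total at most $CJh\le Cn^{-\epsilon}U$.

The groups are independent. By Rosenthal's inequality and (10), the $d$th absolute central moment of $\sum_A(T_{2A}-T_{3A})$ is at most

$$C_dL^{2d}\big\{(Jh)^{d/2}+JhN_0^{1-d/2}\big\}\le C_dL^{2d}n^{-\epsilon d/8}U^d .$$

Since $d$ is arbitrary, Markov's inequality and the preceding bounds show that

$$|T(\theta)-Q(\theta)|\le n^{-\epsilon/9}U^2\tag{11}$$

with overwhelming probability, for each fixed $\theta$.

It remains to make this uniform. Take an $n^{-3}$-net of $\{|\theta|\le\eta_0\}$ with $O(n^{3p})$ points. With probability tending to one, (11) holds on the whole net. Call an index $j$ in a large group *exposed* at a net point $\theta'$ if $|Y_j-q_i-X_i^T\theta'|\le Mn^{-3}$ for some $i$ in its group. These events are independent over $j$, and each has probability at most $Cn^{-2}$. So the chance of more than $3p$ exposed indices at $\theta'$ is $O(n^{-3p-1})$. With probability tending to one, no net point has more than $3p$.

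If $|\theta-\theta'|\le n^{-3}$, then $T(\theta)$ and $T(\theta')$ differ only in the exposed terms. On $\mathcal E$, each such term is at most $C(LN_0^{-1/2}+h)=o(1)U$ in absolute value. Since $w_i\le C$, we also have $|Q(\theta)-Q(\theta')|\le Cn^{-2}$. Hence $\sup_{|\theta|\le\eta_0}|T-Q|/U^2\to0$ in probability. □

**Lemma 6.** *$Q-V$ is negligible.*

*Proof.* Fix $\eta\le\eta_0$ and put $\gamma=\omega(2M\eta)+\eta$. Let $i$ lie in a large group, and let $|t-q_i|\le M\eta$. For large $n$, we have $|t-q_j|\le2M\eta$ for every $j$ in that group. Hence $g_j(t)=f_j(0)+O(\gamma)$, and $\bar R_j(t)=N\{\kappa+O(\gamma)\}$ by (5). It follows that $|w_i(t)-v_i|\le C\gamma$.

On $|\theta|\le\eta$, the $i$th summand of $Q-V$ therefore has Lipschitz constant $l_i=C\gamma$. For the $o(n)$ indices in small groups we can take $l_i=C$. Thus $\sum l_i^2\le C\gamma^2n$ for large $n$. The mean of the $i$th summand is at most $Cl_i|\theta|^2$ in absolute value. Lemma 3 gives $E\sup_{|\theta|\le\eta}|Q-V|/U^2\le C\gamma$, and $\gamma\to0$ as $\eta\downarrow0$. □

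The last lemma disposes of the rest of the parameter space.

**Lemma 7.** *For each $\eta\in(0,\eta_0]$,*

$$\int_{|\theta|>\eta}e^{\ell(\theta)}\pi(\beta_0+\theta)\,d\theta\le\exp\{-c\eta^2n+o_P(n)\}.$$

*Proof.* Work on $\mathcal E$. We first bound the product in (3). Call $j$ *extreme* if its group is small or if $R_j(0)\le N^{3/4}$. In a large group, an extreme $Y_j$ lies outside $B_A$, by (8). Above $B_A$ we have $R_j(0)=\tau\#\{i\in A:Y_i>Y_j\}$, and below $B_A$ we have $R_j(0)=(1-\tau)\#\{i\in A:Y_i<Y_j\}$. A large group thus has at most $CN^{3/4}$ extreme indices, and their total number is at most $JN_0+CnN_0^{-1/4}=o(n/L)$. Each of their factors contributes at most $CL$ to $\ell$.

For any other $j$, lemma 2(b) and $0\le\bar D_j\le N$ give

$$\log\frac{b+R_j(\theta)}{b+R_j(0)}\ge\log\Big\{1+\frac{\bar D_j(Y_j)}{b+N}-LN^{-1/4}\Big\}\ge c\,\frac{\bar D_j(Y_j)}N-CLN_0^{-1/4}.$$

As $\chi\le1$, its $\chi$-factor contributes at most $CN_0^{-3/4}$. Therefore, uniformly in $\theta$,

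$$\ell(\theta)\le\Gamma(0)-\Gamma(\theta)-c\sum_{A\text{ large}}\frac1N\sum_{j\in A}\bar D_j(Y_j)+o(n).\tag{12}$$

Let $z_i=\min(|X_i^T\theta|,\Delta)$. Consider the interval of points at distance between $z_i/2$ and $z_i$ from $q_i$, on the side of $\mu_i$. In its interior, $s_i(G_i-\tau)\ge cz_i$. If $i$ lies in a large group, then by (5) and lemma 2(a) this interior contains at least $cNz_i-3L\sqrt N$ other responses of the group. The double sum in (12) is thus at least $c\sum_{i\le n}z_i^2-o(n)$. When $|\theta|>\eta$ we have $z_i\ge\eta|X_i^T\theta|/|\theta|$, so $\sum z_i^2\ge c\eta^2n$ by assumption 2.

It remains to show that $\int e^{\Gamma(0)-\Gamma(\theta)}\pi(\beta_0+\theta)\,d\theta\le e^{o_P(n)}$.

Suppose assumption 1(a) holds. For $|t|>M(|\beta_0|+|\theta|)$ we have $R_A(t;\theta)=R_A(t;0)$. Hence $\Gamma(0)-\Gamma(\theta)\le CJL(1+|\theta|)$, and the integral is at most $e^{CJ^2L^2}=e^{o(n)}$.

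Suppose assumption 1(b) holds. Splitting the integral over $t$ at $|t|=x\ge M|\beta_0|$ gives

$$\Gamma(0)\le CxJL+C\sum_i(|Y_i|-x)^+ .$$

Letting $n\to\infty$ and then $x\to\infty$ shows that $\Gamma(0)=o_P(n)$. Moreover, $R_A\ge\min(\tau,1-\tau)$ between $Y_i$ and $\mu_i$, so

$$\Gamma(\theta)\ge c\max_i|Z_i-X_i^T\theta|\ge\frac cn\sum_i\big(|X_i^T\theta|-|Z_i|\big)\ge c'|\theta|-O_P(1).$$

Since $\pi$ is bounded, the claim follows. □

We can now prove the main theorems.

**Proof of theorem 1.** The eigenvalues of $I_n/n$ lie in $[c,C]$, and $S_n$ is a sum of bounded independent centered vectors with covariance $I_n$. The Lindeberg theorem gives the normal limit of $I_n^{1/2}(\hat\beta_n-\beta_0)=I_n^{-1/2}S_n$.

As in Knight (1998), write

$$V(\theta)=-\theta^TS_n+\sum_iv_i\int_0^{X_i^T\theta}(1\{Z_i<z\}-1\{Z_i\le0\})\,dz .$$

At $\theta=u/\sqrt n$, the last sum has variance $O(n^{-1/2})$ and mean $(2n)^{-1}\sum v_if_i(0)(X_i^Tu)^2+o(1)$. Choose a design point $X_A$ in each group. Within a group, $v_i$ is constant and the differences $f_i(0)-\bar f_i$ sum to zero. Hence

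$$\sum_iv_if_i(0)X_iX_i^T-I_n=\sum_A\sum_{i\in A}v_i\{f_i(0)-\bar f_i\}(X_iX_i^T-X_AX_A^T)=o(n),\tag{13}$$

by assumption 4(ii). This is the information equality, and it requires no relation between $f_i$ and $X_i$.

By lemmas 4–6, $\ell+V$ is negligible. So for each fixed $u$,

$$\ell(u/\sqrt n)=\ell_n^*(u)+o_P(1),\qquad\ell_n^*(u):=\frac{u^TS_n}{\sqrt n}-\frac{u^TI_nu}{2n}.\tag{14}$$

For $|\theta|\le\eta_0$, assumptions 2 and 3 give $EV(\theta)\ge c_1n|\theta|^2$ for some $c_1>0$. Lemma 3 gives $|V-EV|\le O_P(1)U^{3/2}$ uniformly on this ball. Fix $\zeta\in(0,c_1/2)$. Since $\ell+V$ is negligible, there is an $\eta\le\eta_0$ such that, for large $n$, the bound $|\ell+V|\le\zeta U^2$ holds on $|\theta|\le\eta$ with probability at least $1-\zeta$. Hence there are a constant $K$ and events of probability at least $1-2\zeta$ on which both

$$\pi(\beta_0+u/\sqrt n)\,e^{\ell(u/\sqrt n)}1\{|u|\le\eta\sqrt n\}\qquad\text{and}\qquad\pi(\beta_0)e^{\ell_n^*(u)}$$

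are at most $Ke^{-c|u|^2}$ for all $u$. By (14), Fubini's theorem and dominated convergence, their $L^1$ distance on these events tends to zero in mean. Lemma 7 handles $|u|>\eta\sqrt n$. As $\zeta$ is arbitrary,

$$\int\big|\pi(\beta_0+u/\sqrt n)e^{\ell(u/\sqrt n)}-\pi(\beta_0)e^{\ell_n^*(u)}\big|\,du\to0\quad\text{in probability}.$$

Since $\int e^{\ell_n^*(u)}du\ge c$, normalizing gives (4).

Finally, let $z$ be the $1-\alpha/2$ standard normal quantile. By (4), the endpoints of the credible interval are $x^T\hat\beta_n\pm\{z+o_P(1)\}(x^TI_n^{-1}x)^{1/2}$. The coverage statement follows from the normal limit of $\hat\beta_n$. □

**Proof of theorem 2.** (a) Let $S_\phi=\sum\phi(X_i)X_i(\tau-1\{Z_i\le0\})$. Its covariance with $S_n$ is $\bar H_\phi=\sum\phi(X_i)\bar f_iX_iX_i^T$. The argument for (13) shows that $\bar H_\phi=H_\phi+o(n)$. The joint covariance matrix of $(S_\phi,S_n)$ is positive semidefinite, so

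$$\bar H_\phi I_n^{-1}\bar H_\phi\preceq\operatorname{Var}S_\phi=\kappa\sum\phi(X_i)^2X_iX_i^T .$$

The eigenvalues of $H_\phi$ and $\operatorname{Var}S_\phi$ are of exact order $n$, and (a) follows.

(b) By uniform continuity on bounded sets and assumption 4(ii), $n^{-1}\sum\{\bar f_i-f_i(0)\}^2\to0$. This gives the claim.

(c) Let $\varphi$ be continuous. Subtracting group means is an orthogonal projection of $\mathbb R^n$. Applying the argument of (b) to $\varphi$, and the strong law to the difference, gives almost surely

$$\limsup_n\frac1n\sum_i\{\bar f_i-f_i(0)\}^2\le E\{f(0\mid X)-\varphi(X)\}^2 .$$

Continuous functions are dense in $L^2$ of the law of $X$, so the left side is zero almost surely. Another application of the strong law completes the proof. □

## 5 Sharpness of the Bound on the Number of Groups

Finer groups follow the heterogeneity more closely, but they make the likelihood rougher. With $\sqrt n$ groups, the roughness survives in the limit.

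**Proposition 1.** *Let $p=1$, $X_i=1$, $\beta_0=0$ and $\tau=1/2$. Let the errors be uniform on $(-1/2,1/2)$ and the prior be normal. For $n=N^2$, use $N$ groups of size $N$. Then (4) fails.*

*Proof.* Let $K_A(\theta)=\#\{i\in A:Y_i<\theta\}$ and $\xi_A=K_A(0)-N/2$. For $u\in[0,1]$ let $\nu_A(u)=K_A(u/N)-K_A(0)$. By Hoeffding's inequality, we may assume that $|K_A(\theta)-N/2|\le2L\sqrt N$ for all groups and all $\theta\in[0,1/N]$.

Up to a constant, group $A$ contributes $\prod_{l=0}^{K_A-1}\lambda(l)\prod_{l=0}^{N-K_A-1}\lambda(l)$ to the product in (3), where

$$\lambda(l)=\log\Big(1+\frac1{2b+l}\Big)=\frac{1+O(l^{-2})}{l+2b+1/2}.$$

Raising $K_A$ from $K$ to $K+1$ therefore changes the logarithm of the product by

$$\log\frac{\lambda(K)}{\lambda(N-K-1)}=-\frac4N\Big(K-\frac{N-1}2\Big)+O(L^3N^{-3/2}).$$

There are $O_P(N)$ such steps in all. The group's term in $\Gamma$ has derivative $a\log\{(2b+K_A)/(2b+N-K_A)\}=O(L/\sqrt N)$ in $\theta$, so $\Gamma(u/N)-\Gamma(0)=o(1)$. Thus

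$$\ell(u/\sqrt n)=-\frac4N\sum_A\xi_A\nu_A(u)-\frac2N\sum_A\nu_A(u)^2+o_P(1).$$

Given the $\xi_A$, the $\nu_A(u)$ are independent binomial variables with parameters $N/2-\xi_A$ and $2u/N$. Their conditional means are $\bar\nu_A(u)=u-2u\xi_A/N$. In probability, $N^{-2}\sum\xi_A^2\to1/4$ and $N^{-1}\sum\nu_A(u)^2\to u+u^2$. Since $S_n=-4\sum\xi_A$ and $I_n=4n$, we obtain

$$\Psi_n(u):=\ell(u/\sqrt n)-\ell_n^*(u)=-\frac4N\sum_A\xi_A\{\nu_A(u)-\bar\nu_A(u)\}+o_P(1).$$

We have $\max_A|\xi_A|/N\to0$. So Lyapunov's theorem, applied conditionally on the $\xi_A$, shows that $\Psi_n(u)-\Psi_n(u')$ converges in law to a centered normal variable with variance $4|u-u'|$.

If (4) held, the ratio of the posterior density of $u$ to the normal density would tend to one in the product of $P$ and Lebesgue measure on $[0,1]$. Then $\Psi_n(u)-\Psi_n(u')$ would tend to zero in the product of $P$ and Lebesgue measure on $[0,1]^2$. By Fubini's theorem, this contradicts the normal limit. □

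## 6 Conclusion

Misspecification usually separates the posterior variance from the sampling variance (Kleijn and van der Vaart 2012). In quantile regression, the model itself can close this gap. The inequality that makes the ALD consistent holds separately at each point of the response axis, so the scale can be left free at each point without losing the quantile. Under a gamma process prior on that scale, the posterior is calibrated for i.n.i.d. responses and efficient under random sampling.

Our results are asymptotic, with $p$ fixed. Groups of small diameter need large samples when there are many continuous covariates, and we have not studied finite-sample performance.
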